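\documentclass[a4paper]{article}
\usepackage[left=1.3in,right=1.3in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lat}{\mathbb{L}}
\newcommand{\Ep}{E_{\mathrm{path}}}
\newcommand{\Em}{E_{\mathrm{mean}}}

\begin{document}

\title{Consistency and exact error rate of the geometric fluid approximation for continuous-time Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The geometric fluid approximation of Michaelides, Hillston and Sanguinetti turns the generator of a continuous-time Markov chain into an ODE. It embeds the states by diffusion maps and fits the drift by Gaussian process regression. Its authors obtained consistency for an unweighted variant on grid graphs, without a rate, and conjectured it for the method itself.

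We prove that the weighted method, with enough coordinates and suitable hyperparameters, is consistent for chains that are density dependent near their fluid trajectory. The jump set is general, and the rest of the chain is arbitrary up to polynomial bounds on its size and rates. Under a Sobolev inequality, which we verify for birth-death, Lotka-Volterra and SIRS models, a fixed number of coordinates suffices. The error then has exact order $n^{-1}+(n\ell)^{-2}+\sigma^2/(\sigma^2+(n\ell)^d)$, where $n$ is the system size, $d$ the dimension, $\ell$ the lengthscale and $\sigma^2$ the noise variance. We also give a mass-action model on a grid for which no fixed number of coordinates recovers the fluid limit.
\end{abstract}

\section{Introduction}

A continuous-time Markov chain (CTMC) describing a population of size $n$ is often replaced by an ODE, its fluid approximation \cite{kurtz,darling}. For smooth rates this ODE gives the mean of the chain to accuracy $O(1/n)$ \cite{gast}. To write it down, however, one must know the population counts that label the states.

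The \emph{geometric fluid approximation} (GFA) of Michaelides, Hillston and Sanguinetti \cite{mhs} needs no labels. It computes coordinates from the generator and learns a drift field in those coordinates. Theorem~3.1 of \cite{mhs} states that a simplified version, whose embedding ignores the transition rates, agrees in the limit with the canonical fluid approximation when the transition graph is a grid. The argument rests on the explicit cosine eigenvectors of the grid and gives no error bound. For the GFA proper, the conditions for a fluid limit are conjectured there to hold on the same class of chains.

In this paper we analyse the complete weighted procedure. Our main result, Theorem~\ref{thm:main}, allows any reaction vectors and requires population structure only near the fluid trajectory. It shows that the GFA can attain the canonical accuracy $1/n$, up to logarithms in general and with no loss under a Sobolev inequality. In the latter case it also gives a matching lower bound for every non-constant trajectory. The conjecture thus holds along the trajectory, subject to a condition on the degeneracy of the rates and with a model-dependent number of coordinates. Examples show that neither qualification can be dropped if the canonical limit is to be recovered.

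\section{Background theory and related work}

\subsection{Population structure and the fluid limit}

We consider a sequence of CTMCs $\xi_t$ indexed by $n$, usually omitting the index. The state-space is $\Xi$, with $N=|\Xi|$ elements. The generator is $Q$, and $q_i=-Q_{ii}$. Put $\Lat=n^{-1}\Z^d$. The letters $c,C$ denote positive constants independent of $n$. A family of functions is \emph{uniformly smooth} if its derivatives of each order, including order zero, are bounded independently of $n$.

\begin{definition}\label{def:local}
The sequence is a \emph{local pCTMC} on a bounded open set $U\subset\R^d$ if $N+\max_iq_i\le n^{C}$ and a subset of $\Xi$ can be identified with $U\cap\Lat$ so that the following hold, for a fixed finite set $J\subset\Z^d\setminus\{0\}$ generating the group $\Z^d$.
\begin{enumerate}
\item In each compact subset of $U$, for large $n$, a state $x$ jumps only to the states $x+v/n$, $v\in J$, at rates $n\beta^n_v(x)$. It is entered only from the states $x-v/n$, $v\in J$.
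\item The $\beta_v^n$ are uniformly smooth on $U$, $\beta^n_v\ge c$, and $\sup_U|\beta_v^n-\beta_v|\le C/n$ for smooth functions $\beta_v$.
\end{enumerate}
\end{definition}

Nothing else is assumed about the remaining states. Mass-action population CTMCs (pCTMCs) in hydrodynamic scaling, with counts capped at $O(n)$, satisfy the definition away from the boundary of their state-space. One takes as coordinates a basis of the lattice generated by the reaction vectors.

The \emph{canonical fluid approximation} is the solution of
\[
\dot x_t=b(x_t),\qquad b=\sum_{v\in J}v\beta_v .
\]
We fix $T>0$ and a solution with $x_t\in U$ for $0\le t\le T$. The chain starts at a state $\xi_0\in U\cap\Lat$ with $|\xi_0-x_0|\le C/n$.

\subsection{Related work}

\paragraph{Spectral embeddings}
Diffusion maps are due to Coifman and Lafon \cite{coifman}, and the directed version used in \cite{mhs} to Perrault-Joncas and Meil\u{a} \cite{pjm}. Embeddings of manifolds by eigenfunctions are studied in \cite{bbg,jms,bates}, and Lipschitz estimates for graph eigenvectors on random point clouds in \cite{calder}. Our operator may be degenerate, or have no continuum limit, outside $U$. We treat it with classical tools: interior regularity for difference equations \cite{thomee}, and the exponential weights and ultracontractivity bounds of heat kernel theory \cite{davies,varopoulos}.

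\paragraph{Regression on manifolds}
Rates for Gaussian process (GP) regression on a manifold are proved in \cite{yang,tang}. Our expansion in the lengthscale is of the kind used in \cite{coifman} and, to high order, in \cite{tang}. These results control the error on the manifold. The GFA trajectory leaves the manifold, so we need the posterior mean off it. We must also bound the influence of distant, irregular data, for which we adapt the conjugation argument of Combes and Thomas \cite{combes}. We know of no consistency result for the GFA beyond that of \cite{mhs}.

\section{Methodology}

We recall Algorithm~1 of \cite{mhs}, fix its normalisations, and state the result. The algorithm does not use the identification in Definition~\ref{def:local}.

\subsection{Diffusion maps}

Choose any $0<\epsilon\le1/(2\max_iq_i)$. Set $W_{ii}=1$ and $W_{ij}=\epsilon Q_{ij}/(1-\epsilon q_i)$ for $i\ne j$, and
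\[
S=\frac{W+W^\top}{2},\quad P_i=\sum_jS_{ij},\quad V_{ij}=\frac{S_{ij}}{P_iP_j},\quad \mu_i=\sum_jV_{ij},\quad H_{ij}=\frac{V_{ij}}{\sqrt{\mu_i\mu_j}} .
\]
The coordinates are the low eigenvectors of $I-H$, which we rescale to
\[
L=\frac n\epsilon\,(I-H).
\]
The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_p$ on $\R^\Xi$ give mass $n^{-d}$ to each state, and $\|\cdot\|=\|\cdot\|_2$. Let $0=\lambda_0\le\lambda_1\le\cdots$ be the eigenvalues of $L$. Take any corresponding orthonormal eigenbasis $(\phi_k)$ with $\phi_0\propto\sqrt\mu$. The embedding is
\[
Y(i)=(\phi_1(i),\dots,\phi_K(i))\in\R^K .
\]

\subsection{Gaussian process regression and the fluid trajectory}

The drift at state $i$ is $R_i=\sum_jQ_{ij}(Y(j)-Y(i))$. The kernel is $k_\ell(y,y')=\exp(-|y-y'|^2/2\ell^2)$, and the noise variance is $\sigma^2$; a kernel amplitude can be absorbed into $\sigma$. With a centred prior, the posterior mean is
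\[
m(y)=\sum_ik_\ell(y,Y(i))\,\alpha_i,\qquad \alpha=(G+\sigma^2I)^{-1}R,\qquad G_{ij}=k_\ell(Y(i),Y(j)).
\]
The GFA is the solution of $\dot y_t=m(y_t)$ with $y_0=Y(\xi_0)$. As in \cite[Section~4.4]{mhs}, it is read back through Voronoi cells: $\hat x_t$ is any state $i$ minimising $|Y(i)-y_t|$.

We compare the GFA with the canonical fluid approximation and with the mean of the embedded chain:
\[
\Ep=\sup_{t\le T}|\hat x_t-x_t|,\qquad \Em=\sup_{t\le T}|y_t-\E\,Y(\xi_t)| .
\]
Here $\Ep=\infty$ if some $\hat x_t$ lies outside $U\cap\Lat$.

\subsection{Consistency result}

Part of the theorem uses a global condition. Put
\[
\mathcal D(u)=\|u\|^2+n^{1-d}\sum_{i\ne j}Q_{ij}(u_i-u_j)^2 .
\]
The \emph{Sobolev condition} is that, for some fixed $p>2$,
\begin{equation}\tag{S}\label{eq:S}
N\le Cn^d,\qquad \max_i\sum_{j\ne i}Q_{ji}\le Cn,\qquad \|u\|_p^2\le C\mathcal D(u)\quad\text{for all }u .
\end{equation}

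\begin{theorem}\label{thm:main}
Consider a local pCTMC and a fluid trajectory as above. Fix $\delta\in(0,\frac12]$, let $n^{-1+\delta}\le\ell\le n^{-\delta}$ and $\sigma\ge n^{-1/\delta}$, and put
\[
\Lambda=1+\lambda_K,\qquad \gamma=\frac{\sigma^2}{\sigma^2+(n\ell)^d},\qquad \Delta=\frac1n+\frac1{(n\ell)^2}+\gamma .
\]
\begin{enumerate}
\item[(a)] There are constants $C,\kappa$ with the following property. If $K=K_n$ satisfies $\lambda_{K+1}\ge C\log^2n$ and $\Lambda=n^{o(1)}$, then for large $n$
\[
\Ep+\Em\le C\Lambda^\kappa\Delta .
\]
\item[(b)] If \eqref{eq:S} holds, there is $K_0$ such that for each fixed $K\ge K_0$ and large $n$
\[
\Ep+\Em\le C\Delta .
\]
\item[(c)] In the setting of (b), if $b(x_0)\ne0$, then $\Ep\ge c\Delta$ for large $n$.
\end{enumerate}
The constants do not depend on $\epsilon$, $\ell$, $\sigma$ or the choice of eigenbasis.
\end{theorem}

For example, $\ell=n^{-1/2}$ and $\sigma^2=1/n$ give $\Delta\le3/n$. Keeping all eigenvalues up to $\log^3n$ then gives error at most $(\log n)^{C}/n$ for every local pCTMC. In case (b), $\hat x_t$ stays within a bounded number of lattice spacings of $x_t$. In case (c), and within the stated range of hyperparameters, $\Ep\to0$ if and only if $\sigma^2=o((n\ell)^d)$.

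The proof occupies Appendices~\ref{app:dm}--\ref{app:proof}. In case (b) it also gives the three fluid-limit conditions conjectured in \cite{mhs}, in a neighbourhood of the embedded trajectory. These hold along subsequences, since eigenvectors are determined only up to signs and rotations.

Intuitively, the states near the trajectory lie on a curved $d$-dimensional surface in $\R^K$. Jumps follow chords of this surface, so the drift has a normal component of order $1/n$. The solution $y_t$ therefore leaves the surface by a distance of that order. There the Gaussian kernel damps the fitted field by a relative amount of order $(n\ell)^{-2}$, and the noise term damps it by an amount of order $\gamma$. Both effects slow the motion, so they cannot cancel.

\section{Consequences for particular models}

\subsection{Models}

Call $B\subset\Xi$ a \emph{box of order $\theta$} if it can be labelled bijectively by $\prod_{j=1}^d\{0,\dots,n_j\}$, with $cn\le n_j\le Cn$, in the following way. Whenever the labels of $i,i'$ differ only in entry $j$, where they equal $k$ and $k+1$,
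\[
Q_{ii'}+Q_{i'i}\ge c\,n\left(\frac{\min(k+1,\,n_j-k)}{n}\right)^{\theta}.
\]
Further transitions are allowed.

\begin{proposition}\label{prop:models}
Condition \eqref{eq:S} holds in each of the following cases.
\begin{enumerate}
\item[(i)] $\Xi$ is a box of order $\theta<2$, and the total rate into each state is $O(n)$. This includes every mass-action network on $\{0,\dots,n\}^d$ in which each species $A$ has a reaction $\emptyset\to A$ or $A\to\emptyset$.
\item[(ii)] The Lotka-Volterra model $R\to2R$, $R+F\to2F$, $F\to\emptyset$ on $\{0,\dots,n\}^2$.
\item[(iii)] The SIRS model $S+I\to2I$, $I\to R$, $R\to S$ with $n$ individuals.
\end{enumerate}
Rate constants are arbitrary positive numbers, in hydrodynamic scaling.
\end{proposition}

Thus Theorem~\ref{thm:main}(b,c) applies to interior trajectories of the birth-death, Lotka-Volterra and SIRS models studied numerically in \cite{mhs}. The last two are not grid graphs.

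\subsection{Limits of the method}

\paragraph{Number of coordinates}
For $\theta\in\{0,2\}$ and $M>0$, consider the mass-action chain on $\{\theta,\dots,n\}\times\{0,\dots,n\}$ with reactions $\theta A\rightleftharpoons(\theta+1)A$ and $B'\rightleftharpoons B$. From state $(k,l)$ its rates are
\[
\begin{aligned}
k\to k+1&:\ n^{1-\theta}(k)_\theta\,\mathbf 1_{k<n}, &\qquad l\to l+1&:\ M(n-l),\\
k\to k-1&:\ n^{-\theta}(k)_{\theta+1}, & l\to l-1&:\ Ml,
\end{aligned}
\]
where $(k)_j$ is the falling factorial. The transition graph is a grid, and a box of order $\theta$.

\begin{proposition}\label{prop:counter}
For large $n$, the identity $Y(k,l)=Y(k,n-l)$ holds at all states in either of these cases:
\begin{enumerate}
\item[(i)] $\theta=0$, $K$ is fixed, and $M$ is large enough in terms of $K$;
\item[(ii)] $\theta=2$, $M$ is a large absolute constant, and $K\le\frac12\log n$.
\end{enumerate}
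\end{proposition}

The GFA then returns the same trajectory for initial states reflected about $l=n/2$, although their canonical fluid limits differ. By (i), $K_0$ cannot be bounded in terms of $d$. This is analogous to the stretched torus in \cite{bates}. By (ii), the bound $\theta<2$ is sharp, and Theorem~\ref{thm:main}(b) fails without \eqref{eq:S} even on grids. Part (a) still applies to this chain. Both propositions are proved in Appendix~\ref{app:models}.

\subsection{Subsets of the system and first passage times}

Deleting states outside $U$, with their transitions, preserves Definition~\ref{def:local}. Hence the bound on $\Ep$ in part (a) covers the embedding of a subset proposed in \cite[Section~4.3]{mhs}, provided the subset contains a fixed neighbourhood of the trajectory.

For first passage times, let the target be $\{h\ge0\}$ with $h\in C^1(U)$. Suppose $x_t$ first reaches it at $t_*\in(0,T)$, with $\nabla h\cdot b>0$ there. Then $h(x_t)\le-c(t_*-t)$ before $t_*$, and $h(x_t)\ge c(t-t_*)$ shortly after. So when $\Ep\to0$, the Voronoi estimate $\inf\{t:h(\hat x_t)\ge0\}$ equals $t_*+O(\Ep)$.

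\section{Conclusions}

Working from the generator alone, the GFA can recover the fluid limit of a population model with the same order of accuracy as the canonical construction. The number of coordinates it needs depends on the rates, including rates in regions that the trajectory never visits.

Some questions remain open. In \cite{mhs} the hyperparameters are chosen by marginal likelihood. Our bounds apply to any choice in the stated range, but we have not shown that this choice falls in the range, and a fixed lengthscale is not covered. We also give no explicit value for $K_0$. Finally, Definition~\ref{def:local} excludes slow switches and rates that are rough near the trajectory, both of which appear in the experiments of \cite{mhs}.

\begin{thebibliography}{99}
\bibitem{kurtz} T.~G. Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. \emph{J. Appl. Probab.} 7 (1970), 49--58.
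\bibitem{darling} R.~W.~R. Darling and J.~R. Norris. Differential equation approximations for Markov chains. \emph{Probab. Surv.} 5 (2008), 37--79.
\bibitem{gast} N. Gast. Expected values estimated via mean-field approximation are $1/N$-accurate. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 1 (2017).
\bibitem{mhs} M. Michaelides, J. Hillston and G. Sanguinetti. Geometric fluid approximation for general continuous-time Markov chains. arXiv:1901.11417 (2019).
\bibitem{coifman} R.~R. Coifman and S. Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 21 (2006), 5--30.
\bibitem{pjm} D. Perrault-Joncas and M. Meil\u{a}. Directed graph embedding: an algorithm based on continuous limits of Laplacian-type operators. \emph{Adv. Neural Inf. Process. Syst.} 24 (2011).
\bibitem{bbg} P. B\'erard, G. Besson and S. Gallot. Embedding Riemannian manifolds by their heat kernel. \emph{Geom. Funct. Anal.} 4 (1994), 373--398.
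\bibitem{jms} P.~W. Jones, M. Maggioni and R. Schul. Manifold parametrizations by eigenfunctions of the Laplacian and heat kernels. \emph{Proc. Natl. Acad. Sci. USA} 105 (2008), 1803--1808.
\bibitem{bates} J. Bates. The embedding dimension of Laplacian eigenfunction maps. \emph{Appl. Comput. Harmon. Anal.} 37 (2014), 516--530.
\bibitem{calder} J. Calder, N. Garc\'ia Trillos and M. Lewicka. Lipschitz regularity of graph Laplacians on random data clouds. arXiv:2007.06679.
\bibitem{thomee} V. Thom\'ee and B. Westergren. Elliptic difference equations and interior regularity. \emph{Numer. Math.} 11 (1968), 196--210.
\bibitem{davies} E.~B. Davies. \emph{Heat Kernels and Spectral Theory}. Cambridge University Press, 1989.
\bibitem{varopoulos} N.~Th. Varopoulos. Hardy-Littlewood theory for semigroups. \emph{J. Funct. Anal.} 63 (1985), 240--260.
\bibitem{yang} Y. Yang and D.~B. Dunson. Bayesian manifold regression. \emph{Ann. Statist.} 44 (2016), 876--905.
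\bibitem{tang} T. Tang, N. Wu, X. Cheng and D. Dunson. Adaptive Bayesian regression on data with low intrinsic dimensionality. arXiv:2407.09286.
\bibitem{combes} J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34 (1973), 251--270.
\end{thebibliography}

\appendix

\section{Diffusion maps for local pCTMCs}\label{app:dm}

Throughout the appendices $n$ is large. We write $X\lesssim X'$, or $X=O_*(X')$, if $|X|\le C\Lambda^\kappa X'$ for some constants $C,\kappa$. A family of smooth functions is \emph{tame} if its derivatives of each order, including order zero, are $O_*(1)$. Here $C$ and $\kappa$ may depend on the order. Vectors carry Euclidean norms and derivatives carry operator norms, so the size of $K$ plays no role.

Let $U_j$ be the open $jr$-neighbourhood of $\{x_t:0\le t\le T\}$, with $r>0$ fixed so that $\overline{U_6}\subset U$. Functions compactly supported in $U$ are viewed as functions on $\Xi$ that vanish at the remaining states.

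\begin{proposition}\label{prop:embed}
In case (a) with $C$ large, and in case (b) with $K_0$ large, there is a tame map $F:\R^d\to\R^K$ with the following properties.
\begin{enumerate}
\item[(E1)] $F=Y$ on $U_5\cap\Lat$, and $|Y(i)|\le Cn^{d/2}$ for every state $i$.
\item[(E2)] $|F(x)-F(x')|\ge c|x-x'|$ for $x,x'\in U_4$.
\item[(E3)] $|F(x)-Y(i)|\ge c$ for $x\in U_1$ and every state $i\notin U_2\cap\Lat$.
\item[(E4)] Let $\Theta(x)=\frac12\sum_v\beta_v(x)D^2F(x)[v,v]$, and let $\Theta^\perp(x)$ be its component orthogonal to the range of $DF(x)$. Then $|\Theta^\perp(x_0)|\ge c$.
\end{enumerate}
In case (b), $\Lambda$ is bounded.
\end{proposition}

\begin{proof}
\emph{Step 1: the form of $L$.} We have $L=\mu^{-1/2}\mathcal L\mu^{-1/2}$, where
\[
(\mathcal Lu)_i=\sum_{j\ne i}c_{ij}(u_i-u_j),\qquad
c_{ij}=\frac{n}{2P_iP_j}\left(\frac{Q_{ij}}{1-\epsilon q_i}+\frac{Q_{ji}}{1-\epsilon q_j}\right).
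\]
Since $\epsilon q_i\le\frac12$,
\begin{equation}\label{eq:compare}
\begin{gathered}
1\le P_i\le\tfrac32+\epsilon\sum_{j\ne i}Q_{ji},\qquad P_i^{-2}\le\mu_i\le1,\\
\frac{n(Q_{ij}+Q_{ji})}{2P_iP_j}\le c_{ij}\le n(Q_{ij}+Q_{ji}).
\end{gathered}
\end{equation}
Also $\epsilon n\le C$, because $q_i\ge cn$ in $U_6$. On compact subsets of $U$, therefore, $P$, $\mu$ and $a_v(x)=n^{-2}c_{x,x+v/n}$, for $v\in J\cup(-J)$, are restrictions of uniformly smooth functions bounded below by a positive constant. With $\nabla_vu=n(u(\cdot+v/n)-u)$, we have on such sets
\[
\mathcal L=\frac12\sum_{v\in J\cup(-J)}\nabla_v^*\,a_v\nabla_v,\qquad \nabla_v^*=\nabla_{-v}.
\]
In particular,
\begin{equation}\label{eq:test}
\|L^jf\|\le C_j\quad\text{for all $j$, if $f$ is uniformly smooth and supported in $U_5$.}
\end{equation}
Applying the min-max principle to $K+1$ fixed bumps with disjoint supports shows that $\lambda_K$ is bounded when $K$ is fixed.

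\emph{Step 2: regularity.} Let $\nabla^\alpha$ denote products of the coordinate differences $\nabla_{e_j}$. Put $\|u\|_{k,A}^2=\sum_{|\alpha|\le k}\|\mathbf 1_A\nabla^\alpha u\|^2$. For open sets $A\Subset A'\Subset U$ we claim that
\begin{equation}\label{eq:interior}
\|u\|_{k+1,A}\le C(\|Lu\|_{k,A'}+\|u\|_{k,A'}).
\end{equation}
As $\mu^{\pm1/2}$ are uniformly smooth, it suffices to prove this for $\mathcal L$.

Take $\chi\in C_c^\infty(A')$ equal to $1$ near $\overline A$, and put $f=\chi\nabla^\alpha u$ with $|\alpha|=k$. Each $\nabla_v$ is a signed sum of shifted coordinate differences. Conversely, each coordinate difference is a sum of shifted $\nabla_v$ with $v\in J\cup(-J)$, because $J$ generates $\Z^d$. Hence $\langle f,\mathcal Lf\rangle\ge c\|\nabla f\|^2$.

By the rule $\nabla_v(au)=a\nabla_vu+(\nabla_va)u(\cdot+v/n)$, the function $\mathcal Lf-\chi\nabla^\alpha\mathcal Lu$ is a finite sum of shifted differences of $u$ of order at most $k+1$. Their coefficients are uniformly smooth and supported within $O(1/n)$ of the support of $\chi$. Pair with $f$, and sum by parts once in each term of order $k+1$. This gives
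\[
c\|\nabla f\|^2\le C(\|\mathcal Lu\|_{k,A'}+\|u\|_{k,A'})(\|f\|+\|\nabla f\|),
\]
which proves \eqref{eq:interior}. Iteration yields $\|u\|_{k,U_6}\le C_k\|(1+L)^ku\|$.

Now fix $\chi\in C_c^\infty(U_6)$ equal to $1$ on $U_5$. Let $\mathcal Iu\in L^2(\R^d)$ be the function with Fourier support in $[-\pi n,\pi n]^d$ that equals $\chi u$ on $\Lat$. We have $n|e^{it/n}-1|\ge2|t|/\pi$ for $|t|\le\pi n$. Plancherel's theorem and Sobolev embedding therefore give
\begin{equation}\label{eq:interp}
\|\mathcal Iu\|_{C^k(\R^d)}\le C\|\mathcal Iu\|_{H^{k+d}(\R^d)}\le C_k\|(1+L)^{k+d}u\| .
\end{equation}
Define $F=(\mathcal I\phi_1,\dots,\mathcal I\phi_K)$. Applying \eqref{eq:interp} to $u=a\cdot Y$, for unit vectors $a\in\R^K$, gives $|D^kF|\le C_k\Lambda^{k+d}$. So $F$ is tame. Since $\sum_{k=0}^{N-1}\phi_k(i)^2=n^d$, (E1) follows.

\emph{Step 3: consequences of \eqref{eq:S}.} We use the following theorem \cite{varopoulos}, \cite[Section~2.4]{davies}. Suppose that $e^{-tA}$ is a symmetric Markov semigroup and that $\|u\|_p^2\le C_1\langle u,(1+A)u\rangle$ with $p>2$. Then $\|e^{-tA}\|_{2\to\infty}\le C_2t^{-p/(2p-4)}$ for $0<t\le1$, where $C_2$ depends only on $C_1$ and $p$.

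Under \eqref{eq:S}, \eqref{eq:compare} gives $P_i\le C$ and $\mu_i\ge c$ at all states. The theorem thus applies to $A=\mu^{-1}\mathcal L$ with the measure $n^{-d}\mu$, and its conclusion transfers to $L=\mu^{1/2}A\mu^{-1/2}$. Fix an integer $j>p/(2p-4)$. Integrating $e^{-tL}$ against $t^{j-1}e^{-t}$ gives
\begin{equation}\label{eq:ultra}
\|u\|_\infty\le C\|(1+L)^ju\| .
\end{equation}
Equivalently, $\sum_k(1+\lambda_k)^{-2j}\phi_k(i)^2\le C$ for every $i$. Summing over $i$ and using $N\le Cn^d$, we get $1+\lambda_{K+1}\ge cK^{1/(2j)}$.

In both cases we may therefore assume that $\lambda_{K+1}$ exceeds any prescribed constant. The constants in the remaining steps do not depend on $K$.

\emph{Step 4: (E2) and (E4).} Let $\Pi$ be the orthogonal projection onto the span of $\phi_0,\dots,\phi_K$. Let $f$ be uniformly smooth, supported in $U_5$, and orthogonal to $\phi_0$. Then $\Pi f=a\cdot Y$ with $|a|\le\|f\|\le C$. By \eqref{eq:test},
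\begin{equation}\label{eq:tail}
\|(1+L)^j(f-\Pi f)\|\le C_j/(1+\lambda_{K+1}).
\end{equation}
Poisson summation gives $\|\mathcal If-f\|_{C^2}\to0$. With \eqref{eq:interp} we obtain
\begin{equation}\label{eq:approx}
\|a\cdot F-f\|_{C^2(\R^d)}\le\zeta:=C/(1+\lambda_{K+1})+o(1),
\end{equation}
and $\zeta$ may be taken as small as we wish.

Any fixed smooth function on $\R^d$ agrees on $U_4$ with such an $f$. Indeed, cut it off inside $U_5$, and subtract a bounded multiple of a fixed non-negative bump in $U_5\setminus\overline{U_4}$ to make it orthogonal to $\sqrt\mu$.

Apply this to the $d$ coordinate functions. We obtain a $d\times K$ matrix $A$ of norm at most $C$ such that $AF$ is within $C\zeta$, in $C^2(\R^d)$, of a map equal to the identity on $U_4$. For small $\zeta$, $|AF(x)-AF(x')|\ge\frac12|x-x'|$ on $U_4$. This proves (E2).

Next write $\Theta(x_0)=DF(x_0)u+\Theta^\perp(x_0)$ with $u\in\R^d$. Since $|A\Theta(x_0)|\le C\zeta$, we have $|u|\le C(\zeta+|\Theta^\perp(x_0)|)$. Let $a$ be given by \eqref{eq:approx} for the function $|x-x_0|^2$. Then
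\[
\sum_v\beta_v(x_0)|v|^2-C\zeta\le a\cdot\Theta(x_0)\le C\zeta|u|+C|\Theta^\perp(x_0)| .
\]
For small $\zeta$ this proves (E4).

\emph{Step 5: (E3).} In the same way, construct $f\perp\phi_0$ equal to $1$ on $U_1$ and supported in a fixed compact subset of $U_2$. It suffices to find $a$ with
\begin{equation}\label{eq:separate}
|a|\le C,\qquad a\cdot F\ge\tfrac34\ \text{ on }U_1,\qquad |a\cdot Y(i)|\le\tfrac14\ \text{ for }i\notin U_2 .
\end{equation}
In case (b), take $a\cdot Y=\Pi f$. Then \eqref{eq:approx} gives the second inequality, and \eqref{eq:ultra} with \eqref{eq:tail} gives the third.

In case (a), put $u_t=e^{-tL}f$. Choose $\psi$ with $1-\psi\in C_c^\infty(U_2)$ and $\psi=0$ on the support of $f$. For $0\le h\le n$ and $g=e^{h\psi}\mu^{-1/2}u_t$,
\begin{align*}
\langle e^{2h\psi}u_t,Lu_t\rangle
&=\frac{n^{-d}}2\sum_{i\ne j}c_{ij}\Big[(g_i-g_j)^2-2g_ig_j\big(\cosh(h(\psi_i-\psi_j))-1\big)\Big]\\
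&\ge-C_3h^2\|e^{h\psi}u_t\|^2 .
\end{align*}
For the inequality, note that edges with $\psi_i\ne\psi_j$ lie in $U_3$. There degrees are bounded, $c_{ij}\le Cn^2$, $\mu_i\ge c$ and $|\psi_i-\psi_j|\le C/n$. Differentiating $\|e^{h\psi}u_t\|^2$ now gives
\[
\|u_t\mathbf 1_{\Xi\setminus U_2}\|\le e^{-h+C_3h^2t}\|f\| .
\]
Take $h=2d\log n$ and $t=1/(2C_3h)$. The right side is then $O(n^{-d})$. If $\lambda_{K+1}\ge4C_3d^2\log^2n$, we also have $\|u_t-\Pi u_t\|\le e^{-t\lambda_{K+1}}\|f\|=O(n^{-d})$. Since $\|\cdot\|_\infty\le n^{d/2}\|\cdot\|$, the function $\Pi u_t$ is $O(n^{-d/2})$ outside $U_2$.

As $u_t\perp\phi_0$, we can write $\Pi u_t=a\cdot Y$ with $|a|\le\|f\|$. By \eqref{eq:interp} and \eqref{eq:test},
\[
\|a\cdot F-\mathcal I\Pi f\|_{C^0}\le C\|(1+L)^d(u_t-f)\|\le Ct\to0 .
\]
Together with \eqref{eq:approx} for $\mathcal I\Pi f$, this proves \eqref{eq:separate}.
\end{proof}

\section{Gaussian process regression near the embedded states}\label{app:gp}

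\paragraph{Locality}
The first lemma needs no assumption on the points or on the dimension.

\begin{lemma}\label{lem:local}
For any $Y_1,\dots,Y_N\in\R^K$, any $\ell,\sigma>0$, and $G_{ij}=k_\ell(Y_i,Y_j)$,
\[
\big|[(G+\sigma^2I)^{-1}]_{ij}\big|\le\frac2{\sigma^2}\exp\left(-\frac{|Y_i-Y_j|}{\ell\sqrt{\log(e+8N/\sigma^2)}}\right).
\]
\end{lemma}

\begin{proof}
Rescale so that $\ell=1$. Let $a\in\R^K$ satisfy $|a|^{-2}=\log(e+8N/\sigma^2)$, and put $G^a_{ij}=e^{a\cdot(Y_i-Y_j)}G_{ij}$. For a standard Gaussian vector $X$,
\[
e^{a\cdot y-|y|^2/2}=e^{|a|^2/2}\,\E\,e^{\mathrm iX\cdot(y-a)} .
\]
Hence, for a real unit vector $u$,
\begin{align*}
u^\top G^au&=e^{|a|^2/2}\,\E\Big[\cos(a\cdot X)\Big|\sum_ju_je^{\mathrm iX\cdot Y_j}\Big|^2\Big]
\ge-\sqrt e\,N\Pr\big(|a\cdot X|>\tfrac\pi2\big)\\
&\ge-2\sqrt e\,Ne^{-\pi^2/(8|a|^2)}\ge-\sigma^2/2 .
\end{align*}
Thus $(G^a+\sigma^2I)^{-1}$ has norm at most $2/\sigma^2$. Its $(i,j)$ entry is $e^{a\cdot(Y_i-Y_j)}[(G+\sigma^2I)^{-1}]_{ij}$. Choose $a$ in the direction of $Y_i-Y_j$.
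\end{proof}

\paragraph{Kernel sums off the surface}
From now on $\ell$ and $\sigma$ are as in Theorem~\ref{thm:main}. In particular, $\Lambda^\kappa(\ell+(n\ell)^{-1})\to0$ for every $\kappa$. For $z\in U_4$ and $s\in\R^K$ with $|s|\le\ell$, put
\[
\mathsf M(z,s)=DF(z)^\top DF(z)-s\cdot D^2F(z),\qquad \rho=(\det\mathsf M)^{-1/2},\qquad \rho_0(z)=\rho(z,0).
\]
By (E2), the $d\times d$ matrix $\mathsf M$ satisfies $\mathsf M\ge cI$. So $\mathsf M^{-1}$, $\rho$ and $1/\rho$ are tame. We call $s$ \emph{normal at $z$} if $DF(z)^\top s=0$. Let $Z=(2\pi)^{d/2}(n\ell)^d$ and $\nu=\sigma^2/Z$. Then
\begin{equation}\label{eq:gamma}
c\gamma\le\frac{\nu}{\rho_0+\nu}\lesssim\gamma .
\end{equation}

\begin{lemma}\label{lem:laplace}
There is a linear operator $\mathcal B$ with the following property. Let $g:\R^d\to\R^K$ be tame and supported in $U_3$. Then $\mathcal Bg$ is tame on $U_4\times\{|s|\le\ell\}$. Moreover, for $s$ normal at $z$ and every fixed $j$,
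\[
\frac1Z\sum_{x\in\Lat}k_\ell(F(z)+s,F(x))\,g(x)=e^{-|s|^2/2\ell^2}\big[\rho(z,s)g(z)+\ell^2\mathcal Bg(z,s)\big]+O(n^{-j}).
\]
\end{lemma}

\begin{proof}
For $w\in\R^d$ and $|h|\le\ell$ define
\begin{gather*}
\Phi=\int_0^1DF(z+thw)w\,dt,\qquad \Psi=\int_0^1(1-t)D^2F(z+thw)[w,w]\,dt,\\
\Omega(z,s,w,h)=g(z+hw)\exp\big(-\tfrac12|\Phi|^2+s\cdot\Psi\big).
\end{gather*}
Then $F(z+hw)-F(z)=h\Phi=hDF(z)w+h^2\Psi$. For normal $s$, the summand at $x=z+\ell w$ is therefore $e^{-|s|^2/2\ell^2}\Omega(z,s,w,\ell)$.

When $z+hw\in U_3$, (E2) gives $|\Phi|\ge c|w|$; this includes $h=0$. Also $|s\cdot\Psi|\lesssim\ell|w|^2$. Hence each derivative of $\Omega$ in $(z,s,w,h)$ is $O_*(e^{-c|w|^2})$, with a smaller $c$.

The points $w$ form a shifted lattice of mesh $(n\ell)^{-1}\le n^{-\delta}$. By Poisson summation, $Z^{-1}\sum_w\Omega$ differs from $(2\pi)^{-d/2}\int\Omega\,dw$ by $O_*((n\ell)^{-k})$ for every $k$, hence by $O(n^{-j})$ for every $j$.

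This integral is even in $h$, because $\Omega$ is invariant under $(w,h)\mapsto(-w,-h)$. At $h=0$ we have $\Omega=g(z)e^{-w^\top\mathsf Mw/2}$, and the normalised integral equals $\rho g(z)$. Taylor's formula in $h$ gives the claim, with
\[
\mathcal Bg(z,s)=(2\pi)^{-d/2}\int_{\R^d}\int_0^1(1-t)\,\partial_h^2\Omega(z,s,w,t\ell)\,dt\,dw .\qedhere
\]
\end{proof}

\paragraph{The posterior mean}
On $U_4\cap\Lat$ the data $R$ agree with the tame function
\begin{equation}\label{eq:R}
\tilde R(x)=\sum_vn\beta_v^n(x)\big(F(x+v/n)-F(x)\big)=DF(x)b^n(x)+\frac{\Theta(x)}n+O_*(n^{-2}),
\end{equation}
where $b^n=\sum_vv\beta_v^n=b+O(1/n)$.

\begin{proposition}\label{prop:mean}
For $z\in U_1$ and $s$ normal at $z$ with $|s|\le\ell$,
\[
m(F(z)+s)=\omega\,\tilde R(z)+O_*\big(\ell^2|s|+\ell^2\gamma+n^{-2}\big),\qquad
\omega=e^{-|s|^2/2\ell^2}\frac{\rho(z,s)}{\rho_0(z)+\nu}.
\]
\end{proposition}

\begin{proof}
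We first solve the regression equations approximately on $U_2$. Take $\chi\in C_c^\infty(U_3)$ equal to $1$ on $U_2$, and a large fixed integer $k$. Set
\[
g_0=\frac{\chi\tilde R}{\rho_0+\nu},\qquad g_{j+1}=-\frac{\chi\,\mathcal Bg_j(\cdot,0)}{\rho_0+\nu},\qquad g=\sum_{j<k}\ell^{2j}g_j .
\]
These functions are tame and $\nu|g|\lesssim1$, uniformly in $\nu\ge0$. On $U_2$ the sum telescopes:
\begin{equation}\label{eq:param}
(\rho_0+\nu)g+\ell^2\mathcal Bg(\cdot,0)=\tilde R+\ell^{2k}\mathcal Bg_{k-1}(\cdot,0).
\end{equation}
Put $\tilde\alpha=g/Z$ on $\Xi$, and let $e=R-(G+\sigma^2I)\tilde\alpha$ be the residual. Lemma~\ref{lem:laplace} and \eqref{eq:param} give $|e_j|\lesssim\ell^{2k}$ for $j\in U_2\cap\Lat$. At every state, $|e_j|\le n^C$, by (E1) and the polynomial bounds in Definition~\ref{def:local}.

For $y=F(z)+s$ we have
\[
m(y)-\sum_ik_\ell(y,Y(i))\tilde\alpha_i=\sum_{i,j}k_\ell(y,Y(i))\,[(G+\sigma^2I)^{-1}]_{ij}\,e_j .
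\]
The terms with $j\in U_2$ total $O_*(N^2\sigma^{-2}\ell^{2k})$. This is $O(n^{-2})$ once $k$ is large enough.

If $j\notin U_2$, then $|y-Y(j)|\ge c/2$ by (E3). So for each $i$, either $|y-Y(i)|\ge c/4$ or $|Y(i)-Y(j)|\ge c/4$. In the first case use the decay of the kernel, and in the second use Lemma~\ref{lem:local}. These terms total at most $n^C\exp(-cn^\delta/\sqrt{\log n})$. Lemma~\ref{lem:laplace} now yields
\[
m(y)=e^{-|s|^2/2\ell^2}\big[\rho(z,s)g(z)+\ell^2\mathcal Bg(z,s)\big]+O(n^{-2}).
\]
Substitute for $g(z)$ from \eqref{eq:param}, taking $k\ge1/\delta$. The bracket becomes
\[
\frac{\rho(z,s)}{\rho_0+\nu}\tilde R(z)+\ell^2\Big[\mathcal Bg(z,s)-\mathcal Bg(z,0)+\frac{\rho_0-\rho(z,s)+\nu}{\rho_0+\nu}\mathcal Bg(z,0)\Big]+O_*(n^{-2}).
\]
The coefficient of $\ell^2$ is $O_*(|s|+\gamma)$, by tameness and \eqref{eq:gamma}.
\end{proof}

\section{Error of the geometric fluid approximation}\label{app:proof}

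In the notation of Appendix~\ref{app:dm}, parts (a) and (b) of Theorem~\ref{thm:main} both assert that $\Ep+\Em\lesssim\Delta$, since $\Lambda$ is bounded in case (b). Part (c) asserts that $\Ep\ge c\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=n^{-1}+\ell^2\gamma$. Then $\eta\le\Delta$, and $\Lambda^\kappa\eta=o(\ell)$ for every $\kappa$.

\emph{Step 1: tangential and normal motion.} The field $m$ is smooth and bounded, so $y_t$ exists for all $t$. Define $z_t$ and $s_t=y_t-F(z_t)$ by
\begin{equation}\label{eq:z}
\mathsf M(z_t,s_t)\,\dot z_t=DF(z_t)^\top\dot y_t,\qquad z_0=\xi_0 .
\end{equation}
We work on the maximal subinterval of $[0,T]$, starting at $0$, on which $z_t\in U_1$ and $|s_t|<\ell$. Equation \eqref{eq:z} says that $DF(z_t)^\top s_t$ is constant. As $s_0=0$, the vector $s_t$ is normal at $z_t$.

It follows that $\frac12\frac d{dt}|s_t|^2=s_t\cdot m(y_t)$. By Proposition~\ref{prop:mean} and \eqref{eq:R}, this is $O_*(|s_t|(\eta+\ell^2|s_t|))$. Since $\Lambda^\kappa\ell^2\to0$, Gronwall's inequality gives
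\begin{equation}\label{eq:s}
|s_t|\lesssim t\eta .
\end{equation}
We have $\rho(z,s)=\rho_0(z)+O_*(|s|)$ and $\mathsf M^{-1}DF^\top DF=I+O_*(|s|)$. Therefore \eqref{eq:z} becomes
\[
\dot z_t=\omega_0(t)\,b(z_t)+O_*(\eta),\qquad
\omega_0(t)=e^{-|s_t|^2/2\ell^2}\frac{\rho_0(z_t)}{\rho_0(z_t)+\nu}\in(0,1].
\]
Let $\tau(t)=\int_0^t\omega_0\in[0,t]$. The curve $x_{\tau(t)}$ solves the same equation without the error term. Apply Gronwall's inequality with the Lipschitz constant of $b$ on $\overline{U_1}$, which does not involve $\Lambda$. This gives
\begin{equation}\label{eq:zx}
|z_t-x_{\tau(t)}|\lesssim\eta .
\end{equation}
By \eqref{eq:s} and \eqref{eq:zx}, $z_t$ stays in a compact subset of $U_1$ and $|s_t|\le\ell/2$. So the maximal interval is $[0,T]$.

\emph{Step 2: the path error.} By \eqref{eq:gamma} and \eqref{eq:s},
\begin{equation}\label{eq:lag}
c\big(|s_t|^2/\ell^2+\gamma\big)\le1-\omega_0(t)\lesssim\eta^2/\ell^2+\gamma\lesssim\Delta .
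\end{equation}
Hence $t-\tau(t)\lesssim\Delta$.

A lattice point nearest to $z_t$ is embedded within $O_*(\eta)$ of $y_t$. Thus $|Y(\hat x_t)-F(z_t)|\lesssim\eta$. Now (E3) forces $\hat x_t\in U_2$, and (E2) gives $|\hat x_t-z_t|\lesssim\eta$. Consequently
\begin{equation}\label{eq:decoded}
|\hat x_t-x_{\tau(t)}|\lesssim\eta .
\end{equation}
These estimates give $\Ep\lesssim\Delta$ and $|y_t-F(x_t)|\lesssim\Delta$.

\emph{Step 3: the mean.} It remains to show that $|\E\,Y(\xi_t)-F(x_t)|\lesssim1/n$. This is a local form of the estimate in \cite{gast}.

Take $\chi\in C_c^\infty(U_3)$ with $0\le\chi\le1$ and $\chi=1$ on $U_2$. Let $\xi'$ be the chain on $\Lat$ with rates $n\chi\beta_v^n$, coupled to agree with $\xi$ until it leaves $U_1$. Then
\[
\xi'_t=\xi_0+\int_0^t(\chi b^n)(\xi'_u)\,du+\mathcal M_t ,
\]
where the martingale $\mathcal M$ has jumps $O(1/n)$ and predictable quadratic variation $O(1/n)$ on $[0,T]$. Gronwall's inequality gives $\sup_t|\xi'_t-x_t|\le C(n^{-1}+\sup_t|\mathcal M_t|)$. By Doob's inequality, $\E|\xi'_t-x_t|^2\le C/n$. By the exponential martingale inequality, $\xi'$ leaves $U_1$ before $T$ with probability at most $Ce^{-cn}$.

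Expanding $\chi b^n$ to second order around $x_u$ gives
\[
|\E\xi'_t-x_t|\le\frac Cn+C\int_0^t|\E\xi'_u-x_u|\,du ,
\]
so $|\E\xi'_t-x_t|\le C/n$. The same expansion for $F$ gives $|\E F(\xi'_t)-F(x_t)|\lesssim1/n$. Finally, $|\E\,Y(\xi_t)-\E F(\xi'_t)|\lesssim n^{d/2}e^{-cn}$ by (E1). Parts (a) and (b) follow.

\emph{Step 4: the lower bound.} Now $\Lambda$ is bounded, so $O_*$ is $O$. Put $\Delta'=(n\ell)^{-2}+\gamma$. We claim that, for a sufficiently small fixed $t_0>0$,
\begin{equation}\label{eq:lower}
t_0-\tau(t_0)\ge c\Delta' .
\end{equation}
If $\gamma\ge(n\ell)^{-2}$, this follows from \eqref{eq:lag}.

Otherwise $\ell^2\gamma<n^{-2}$ and $\gamma$ is small. Then $|s_t|\le Ct/n$, and $c\le\omega\le C$ in Proposition~\ref{prop:mean}. By \eqref{eq:z}, $\dot s_t=\dot y_t-DF\,\mathsf M^{-1}DF^\top\dot y_t$. This differs from the normal component of $\dot y_t$ by $O(|s_t|)$. Proposition~\ref{prop:mean} and \eqref{eq:R} therefore give
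\[
\dot s_t=\frac\omega n\,\Theta^\perp(z_t)+O\big(t/n+n^{-2}\big).
\]
The map $\Theta^\perp$ is uniformly Lipschitz near $x_0$, and $|z_t-x_0|\le C(t+1/n)$. By (E4), the component of $\dot s_t$ along $\Theta^\perp(x_0)$ is at least $c/n$ for $t\le t_0$. Thus $|s_t|\ge ct/n$ there, and \eqref{eq:lag} proves \eqref{eq:lower}.

Since $b(x_0)\ne0$, we may choose $t_0$ so that also $|x_{t_0}-x_u|\ge c(t_0-u)$ for $0\le u\le t_0$. Then \eqref{eq:decoded} and \eqref{eq:lower} give $\Ep\ge c\Delta'-C\eta$. As $\ell^2\gamma=o(\Delta')$, we obtain $\Delta'\le C(\Ep+1/n)$.

Finally, some coordinate of $x_t$ is non-constant. For large $n$ it passes through a point of $n^{-1}(\Z+\frac12)$, so $\Ep\ge1/(2n)$. Hence $\Delta\le C\Ep$.
\end{proof}

\paragraph{The conjectured conditions}
In case (b), every subsequence has a further subsequence along which $F$ converges in $C^2(\overline{U_3})$ to a map $F_\infty$. By (E2), the field $\tilde b=(DF_\infty\,b)\circ F_\infty^{-1}$ is Lipschitz on $F_\infty(U_3)$, so it has a Lipschitz extension to $\R^K$. By (E3), all states embedded in a small fixed neighbourhood of $F_\infty(U_1)$ belong to $U_2$. At these states the total rate is $O(n)$, the embedded jumps are $O(1/n)$, and $R_i-\tilde b(Y(i))\to0$ uniformly by \eqref{eq:R}. Also $Y(\xi_0)\to F_\infty(x_0)$. These are the conditions on noise, mean dynamics and initial states listed in \cite[Section~2.2]{mhs}.

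\paragraph{Variants}
The upper bounds use only (E1)--(E3) and the tameness of $F$. The $d$ cosine coordinates of the unweighted cubic grid have these properties around any interior trajectory. So the construction in \cite[Theorem~3.1]{mhs} also has error $O(\Delta)$. Separate lengthscales with bounded ratios are covered as well. They amount to applying to $Y$ a linear map with bounded norm and bounded inverse, which preserves (E1)--(E4) and changes distances by bounded factors.

\section{The Sobolev condition and the examples}\label{app:models}

\begin{proof}[Proof of Proposition~\ref{prop:models}]
The bounds on $N$ and on incoming rates are immediate. Call $B\subset\Xi$ \emph{regular} if $\|u\mathbf 1_B\|_p^2\le C\mathcal D(u)$ for all $u$, with a fixed $p>2$. Since $N\le Cn^d$, a union of boundedly many regular sets is regular. We must show that $\Xi$ is regular.

(i) We show that any box of order $\theta<2$ is regular. We may assume $1<\theta<2$. On a line $\{0,\dots,n_j\}$ of the box put
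\[
\mathcal D'(u)=n^{-1}\sum_ku_k^2+\sum_k(Q_{k,k+1}+Q_{k+1,k})(u_{k+1}-u_k)^2 .
\]
Apply the Cauchy-Schwarz inequality to the increments between $k$ and a point of the middle third, and average over that point. This gives
\begin{equation}\label{eq:line}
u_k^2\le C\left(\frac{1+\min(k,n_j-k)}n\right)^{1-\theta}\mathcal D'(u).
\end{equation}
Hence $(n^{-1}\sum_k|u_k|^{p_1})^{2/p_1}\le C\mathcal D'(u)$ for a fixed $2<p_1<2/(\theta-1)$.

Sum over parallel lines with weight $n^{1-d}$. By Minkowski's inequality, the mixed norm of $u$ with exponent $p_1$ in variable $j$ and $2$ in the others, taken in any order, is at most $C\mathcal D(u)^{1/2}$. Apply H\"older's inequality in each variable to $|u|=\prod_{j=1}^d|u|^{1/d}$. This proves regularity with $d/p=1/p_1+(d-1)/2$, so $p>2$.

For (ii) and (iii), where $d=2$, call $B$ \emph{thin} if $\|u\mathbf 1_B\|^2\le Cn^{-c}\mathcal D(u)$ for all $u$. We use three facts.
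\begin{itemize}
\item A thin set is regular, since $\|u\|_p\le n^{1-2/p}\|u\|$.
\item A subset of a regular set with $O(n)$ states is thin, by H\"older's inequality.
\item Suppose $B$ is matched injectively into a thin set by transitions, in either direction, of rate at least $cn^{-1/2}$. Then $B$ is thin, since $u_i^2\le2u_j^2+2(u_i-u_j)^2$.
\end{itemize}

(ii) Write states as $(k,l)$, with $k$ prey and $l$ predators. Prey births and predator deaths make $\{k\ge1\}$ a box of order $1$. The states $(0,l)$ with $l>\sqrt n$ are matched to $(1,l-1)$ by predation, at rate at least $cn^{-1/2}$, so they form a thin set. Predator deaths give \eqref{eq:line}, with $\theta=3/2$, on the line $k=0$. Summing it over $l\le\sqrt n$ shows that the remaining states form a thin set.

(iii) On $\{I\ge1\}$ use the coordinates $(S,I-1,R)$, which sum to $n-1$. At most one of them exceeds $n'=\lfloor(n-1)/2\rfloor$. So this set is covered by three copies of $\{0,\dots,n'\}^2$, each obtained by bounding two of the coordinates by $n'$.

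A transfer of one unit between two coordinates is a reaction in one direction. Its rate is at least $c/n$ times the product of the larger values that the two coordinates take on that edge. For an edge $k\leftrightarrow k+1$ in one of the three copies, this is at least $c(k+1)(n'-k)/n$. Each copy is therefore a box of order $1$.

The states with $I=0$ and $R\ge1$ are matched by recovery into the thin set $\{I=1\}$. The last state, $(S,I,R)=(n,0,0)$, is matched to $(n-1,0,1)$ by loss of immunity. Both matchings have constant rates.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Each state has at most four neighbours, so \eqref{eq:compare} gives $P_i\le7/2$. The Rayleigh quotient of $L$ at $\sqrt\mu\,u$ is then within absolute constant factors of
\[
n\sum_{i\ne j}Q_{ij}(u_i-u_j)^2\Big/\sum_iu_i^2 .
\]
The reflection $l\mapsto n-l$ preserves $\mu$ and commutes with $L$. An odd function has mean zero on each line $k=\text{const}$. The two rates across any edge of such a line sum to $M(n+1)$. By the Poincar\'e inequality on a path, odd functions have Rayleigh quotient at least $cM$, with $c$ absolute.

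For $j\ge1$ with $2\cdot4^j\le n$, consider the tent function $u(k,l)=\max(0,\min(k-4^j,\,2\cdot4^j-k))$. The rates on edges where it varies are at most $Cn(4^j/n)^\theta$. Its Rayleigh quotient is therefore at most $C(4^j/n)^{\theta-2}$, with $C$ independent of $M$. Different tents have disjoint, non-adjacent supports.

If $\theta=0$, the min-max principle applied to the $K+1$ widest tents gives $\lambda_K\le C16^K$. If $\theta=2$, there are $\lfloor\log_4(n/2)\rfloor\ge K+1$ tents, so $\lambda_K\le C$. In both cases $\lambda_K<cM$ for $M$ as stated. For $j\le K$, a non-zero odd part of $\phi_j$ would be an odd eigenvector with eigenvalue below $cM$, which is impossible. Hence $\phi_1,\dots,\phi_K$ are even.
\end{proof}

\end{document}
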